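# Optimal Consensus Tracking under Binary-valued Communication: Nearly Matching Percolation Bounds for a Slow Leader on Undirected Bounded-degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately any distributed controller can make $n$ single-integrator followers track a bounded leader of speed at most $\varepsilon$, when each follower sees only thresholded, Gaussian-noise observations of its neighbors. The cost is the long-run mean-square error of the worst follower, and the followers have bounded degree. Let $\rho\ge1$ be the least number such that, when links fail independently with probability $\exp(-\rho)$ and directions are ignored, each follower stays connected to the leader with probability at least $3/4$. (1) On every network, every protocol has cost at least $c\min\{1,(\varepsilon\rho)^{2/3}\}$. (2) If the links between followers are two-way and $\varepsilon\le n^{-3/2}$, a deterministic protocol designed for the given network has cost at most $C(\varepsilon(\rho+\log\log n))^{2/3}$. In this setting the percolation threshold therefore determines the optimal error up to constants when $\rho\ge\log\log n$, and up to a factor of order $(\log\log n)^{2/3}$ in general. A second upper bound, in the same setting, removes this factor for planar grids of any shape and for expanders.

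**Index Terms:** Consensus tracking, binary-valued communication, fundamental limits, percolation.

## I. Introduction

A multi-agent system that follows a leader has to pass the leader's motion from agent to agent. When the agents observe one another through noisy binary sensors, each hop loses information. A basic design question is how much accuracy this costs on a given network.

Consensus under binary-valued communication can be reached by combining recursive estimation with linear feedback [2], [3]. Wang, Qiu, Lu and Zhao [1] extended this approach to a time-varying leader. For a bounded leader they obtained an error bound for one algorithm, under a spectral condition on the gains. Their bound contains a term proportional to the number of agents, and it does not say what other controllers could achieve.

For a single observer, balancing noise against lag gives the classical mean-square error $\varepsilon^{2/3}$ [4]. For networks, the known limits on coherence [5] concern linear local feedback. They do not bind general controllers, because an agent can use its own state to signal, as in Witsenhausen's example [6].

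The closest converse results come from information theory. Polyanskiy and Wu [7] showed that a one-way chain of $n$ Gaussian relays needs expected energy of order $\log n$ per relay to carry a bit. Percolation also bounds the flow of information through a fixed acyclic network of noisy channels [8]. Neither result covers the present problem, in which links are used repeatedly and adaptively, signals circulate on cycles, and energy is limited only in expectation, through the tracking error itself.

This paper studies the optimal error over all protocols in the model of [1], with bounded follower degrees. It makes three contributions.

1. On every directed network the error is at least $c\min\{1,(\varepsilon\rho)^{2/3}\}$, where $\rho$ is the percolation index of the underlying undirected graph (Theorem 1). The bound allows nonlinear, time-varying and randomized protocols with unlimited memory.
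2. For two-way follower links and $\varepsilon\le n^{-3/2}$, the error $C(\varepsilon(\rho+\log\log n))^{2/3}$ is achievable on every network (Theorem 2). The main step converts robustness to random link failures into a cheap schedule of signalling trees.
3. Under the same conditions, $\rho+\log\log n$ may be replaced by an isoperimetric sum. In particular, square grids and expanders have optimal error of order $\varepsilon^{2/3}$, with constants independent of their size.

Section II states the problem. Section III gives the lower bound, and Section IV gives the algorithm and the upper bounds. Section V works out examples, and Section VI concludes. The lemmas are proved in the appendices.

## II. Problem Formulation

There are $n\ge3$ followers and a leader, labeled $n+1$:
$$x_i(k+1)=x_i(k)+u_i(k),\quad i=1,\dots,n,\qquad x_{n+1}(k)=r(k).$$
If there is a link from agent $j$ to follower $i$, then $i$ receives
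$$\mathcal S_{ij}(k)=I_{\{x_j(k)+\xi_{ij}(k)\le\mathcal B_{ij}\}}.\tag{1}$$
Let $\mathcal G=(\mathcal N,\mathcal E)$ be the simple undirected graph on all $n+1$ agents obtained by ignoring the directions of the links.

**Assumption 1.** Every follower can be reached from the leader along links. Every follower has degree at most $\Delta$ in $\mathcal G$. The degree of the leader is unrestricted.

**Assumption 2.** The noises are independent $N(0,\sigma^2)$ variables with distribution function $\mathcal F$, and $|\mathcal B_{ij}|\le B$.

**Assumption 3.** The reference is a deterministic sequence with $|r(k)|\le W$ and $|r(k+1)-r(k)|\le\varepsilon$. The initial states of the followers are given numbers in $[-W,W]$.

A *protocol* specifies each $u_i(k)$ as a measurable function of $k$, the bits received by $i$ up to time $k$, and a random seed. The seed is shared by the followers and is independent of the noise. A protocol may depend on the network and on all parameters, but not on $r$. The optimal error is
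$$J(\varepsilon)=\inf_{\text{protocols}}\ \sup_r\ \max_{i\le n}\ \limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\,(x_i(k)-r(k))^2 .$$

**Definition 1.** The *percolation index* $\rho$ is the least $t\ge1$ with the following property. If each edge of $\mathcal G$ is deleted independently with probability $\exp(-t)$, then each follower remains connected to the leader with probability at least $3/4$.

**Remark 1.** The number $1-\exp(-\rho)$ is a finite-graph version of the bond percolation threshold. A union bound gives $\rho\le\log(4d)$, where $d$ is the largest distance from the leader.

Logarithms are natural unless a base is shown. The positive constants $c,C$ depend only on $\sigma,B,W,\Delta$ and may change from line to line.

## III. Percolation limits every protocol

The idea is to run the system under two references and to splice the two runs along a random cut. If all followers track well, their states reveal much about where the cut lies. However, only the signals on the cut can produce this information, and these signals are weak when the errors are small.

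A *labeling* is a map $\chi:\mathcal N\to\{0,1\}$ with $\chi(n+1)=0$. Its *cut* $\partial\chi$ is the set of edges whose endpoints have different labels.

A *query tree* is a finite rooted binary tree. Each internal node names a follower and has two branches, $0$ and $1$. Each leaf carries a labeling that agrees with all the answers leading to it. The tree is *complete of depth $M$* if all leaves have depth $M$. These are the mistake trees of Littlestone [9].

**Lemma 1.** Under Assumption 1 there is a complete query tree of depth $M\ge1$ whose labelings satisfy $|\partial\chi|\le b$, where $M/b\ge\rho/(4\Delta)$.

Fix such a tree and an integer $T\ge1$, and put $\delta=\varepsilon T$. Consider two references $r^0,r^1$ that agree up to time $k_0$ and satisfy
$$r^0(k_0+t)=0,\qquad r^1(k_0+t)=\varepsilon\min\{t,T,3T-t\},\qquad 0\le t\le3T.\tag{2}$$
Let $Z_i^a$ be the sum of $\mathbb E(x_i(k)-r^a(k))^2$ over $k_0\le k<k_0+3T$ when the reference is $r^a$.

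**Lemma 2.** Suppose that Assumptions 1 and 2 hold and $T\delta^2\le\sigma^2M/(36b)$. There are numbers $\alpha_i\ge0$ with $\sum_{i\le n}\alpha_i\le1$, depending only on the network and the query tree, such that every protocol satisfies
$$\sum_{i\le n}\alpha_i(Z_i^0+Z_i^1)\ge T\delta^2/20 .$$

Lemmas 1 and 2 are proved in Appendices A and B.

**Theorem 1 (Lower bound).** Under Assumptions 1–3, for every $\varepsilon>0$,
$$J(\varepsilon)\ge c\min\{1,(\varepsilon\rho)^{2/3}\}.$$

*Proof.* Since $J$ is nondecreasing in $\varepsilon$ and $\rho\ge1$, it suffices to treat $\varepsilon\le\min\{W,\sigma/(12\sqrt\Delta)\}$. Put
$$\delta_*=\min\Big\{W,\Big(\frac{\sigma^2\rho\,\varepsilon}{144\Delta}\Big)^{1/3}\Big\},\qquad T=\lfloor\delta_*/\varepsilon\rfloor .$$
Then $T\ge1$ and $\delta_*/2\le\delta\le\delta_*$. By Lemma 1, $T\delta^2=\delta^3/\varepsilon\le\sigma^2M/(36b)$.

Fix a protocol and build a reference window by window, starting from $r(0)=0$. In each window of length $3T$, Lemma 2 provides a continuation $a\in\{0,1\}$ in (2) with $\sum_i\alpha_iZ_i^a\ge T\delta^2/40$. By causality, later choices do not change this quantity.

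The resulting reference satisfies Assumption 3, and its $\alpha$-weighted average error is at least $\delta^2/120$ in every window. Hence some follower has long-run error at least $\delta^2/120\ge\delta_*^2/480$. ∎

**Remark 2.** The proof is unchanged if the followers observe the unquantized outputs $x_j(k)+\xi_{ij}(k)$.

## IV. The limit is nearly attained when links are two-way

**Assumption 4.** Every link between two followers is two-way, and $\varepsilon\le n^{-3/2}$.

Call $w:\mathcal E\to[0,\infty)$ *admissible* if each follower is joined to the leader by a path with $\sum_e\exp(-w_e)\le1$. The weight $w_e$ will be the signalling energy used on edge $e$. For $\pi:\mathcal E\to[0,\infty)$ write $\pi(A)=\sum_{e\in A}\pi_e$, and define
$$\Gamma=1+\sup_{\pi(\mathcal E)=1}\ \inf_{w\text{ admissible}}\ \sum_e\pi_ew_e .$$

**Proposition 1.** There is a finite list of admissible vectors whose average is less than $\Gamma$ on every edge.

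*Proof.* Suppose the convex hull of the admissible vectors misses the open set $\{z:z_e<\Gamma\text{ for all }e\}$. A separating hyperplane then gives $\pi\ge0$ with $\pi(\mathcal E)=1$ and $\sum_e\pi_ew_e\ge\Gamma$ for all admissible $w$, a contradiction. So some convex combination lies in the open set, and its coefficients can be taken rational. ∎

Fix an integer $T$, and put $\eta=4\varepsilon T$ and $L=\lceil2\log_2T\rceil$. Time is divided into *epochs* of $2^L$ *frames*. Counting time from the start of an epoch, frame $m$ consists of the steps $(m-1)T\le k<mT$. Let $\nu(m)$ be the exponent of $2$ in $m$. The algorithm has five steps.

1. **Start.** Take the next vector $w$ in the list of Proposition 1, cyclically. Use a shortest-path tree rooted at the leader for the lengths $\exp(-w_e)$. The children of the leader are called *sources*. Let $w_i$ be the largest weight on an edge from follower $i$ to a child, or $0$ if it has no child. Set $Q_0=\hat Q_0=0$.

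2. **Estimation.** Each source $i$ averages the bits received from the leader in frame $m$ to obtain $\bar{\mathcal S}_m$. It sets
$$Q_m=\begin{cases}Q_{m-1}+1,&\bar{\mathcal S}_m<\mathcal F(\mathcal B_{i,n+1}-\eta Q_{m-1}),\\ Q_{m-1}-1,&\text{otherwise.}\end{cases}$$
If $|\eta Q_{m-1}|>W$, it takes a unit step toward zero instead.

3. **Transmission.** For $m<2^L$ and $\nu=\nu(m)$, the source encodes $D_m=Q_m-Q_{m-2^\nu}\in[-2^\nu,2^\nu]$ in $\nu+2$ bits and repeats each bit $2\nu+1$ times. It sends these symbols in the first steps of frame $m+1$. Every other follower with a child forwards each symbol one step after receiving it. To send $1$ or $0$, follower $i$ moves for one step to $-A_i$ or $A_i$ respectively, where
$$A_i=B+\sigma\sqrt{2(w_i+5)} .$$
Its children read the symbol from (1).

4. **Control.** Each follower decodes $\hat D_m\in[-2^\nu,2^\nu]$ by majority votes and sets $\hat Q_m=\hat Q_{m-2^\nu}+\hat D_m$. Sources use $\hat Q_m=Q_m$. When it is not sending, a follower chooses its input so that its state in frame $m+2$ is the projection of $\eta\hat Q_m$ onto $[-W,W]$. In the first two frames this state is $0$.

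5. At the end of the epoch, return to step 1.

The dyadic differences in step 3 are those of Fenwick's tree [10]. They keep decoding errors from accumulating over time. Put $f_B=\mathcal F'(B+W)$.

**Lemma 3.** Suppose that Assumptions 1–4 hold, $T\ge n+4L^2$ and $f_B^2T\eta^2\ge2$. Then the average of $\mathbb E(x_i(k)-r(k))^2$ over an epoch is at most $C\big(\eta^2+(1+w_i)/T\big)$.

It remains to bound $\Gamma$, which depends only on the graph. The next four lemmas hold for any connected $\mathcal G$, with absolute constants. The first is a converse to Lemma 1.

**Lemma 4.** Descend any query tree by fair coin flips. If $M$ is the number of queries made and $\chi$ is the labeling reached, then $\mathbb EM\le6\rho\,\mathbb E|\partial\chi|$.

The second turns this into a statement about every path metric on $\mathcal G$. Given edge lengths $\pi_e>0$, let $P(h)$ be the largest number of followers at distance greater than $h$ from one another and from the leader. Write $\mathbb H=\{3^j:j\in\mathbb Z\}$.

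**Lemma 5.** For all positive edge lengths, $\sum_{h\in\mathbb H}hP(h)\le C\rho\,\pi(\mathcal E)$.

These packing numbers pay for a multiscale system of paths to the leader.

**Lemma 6.** $\Gamma\le C(\rho+\log\log n)$.

For a second bound, let $\Phi(s)$ be the least number of edges leaving a set $A\subset\mathcal N$ such that both $A$ and its complement have at least $s$ vertices. Put $\Phi(s)=\infty$ if there is no such set, and define
$$\Psi=1+\sum_{j\ge1}\frac1{\Phi(2^j)} .$$

**Lemma 7.** $\Gamma\le C\Psi$.

Lemmas 3–7 are proved in Appendices C–G.

**Theorem 2 (Optimal tracking error).** Under Assumptions 1–4,
$$c\,(\varepsilon\rho)^{2/3}\ \le\ J(\varepsilon)\ \le\ C\big(\varepsilon\min\{\rho+\log\log n,\ \Psi\}\big)^{2/3}.$$
The upper bound is attained by a deterministic protocol. In particular, $J(\varepsilon)$ is of order $(\varepsilon\rho)^{2/3}$ whenever $\rho\ge\log\log n$.

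*Proof.* Since $\varepsilon\rho\le n^{-3/2}\log(4n)\le1$, the lower bound is Theorem 1.

For the upper bound, take $T=\lceil C_1\Gamma^{1/3}\varepsilon^{-2/3}\rceil$. Then $T\ge C_1n$ and $T\eta^2\ge16C_1^3$, so Lemma 3 applies when the constant $C_1$ is large. By Proposition 1, the average of $w_i$ over one cycle of epochs is at most $\Delta\Gamma$. Every follower therefore has long-run error at most
$$C\big(\varepsilon^2T^2+\Gamma/T\big)\le C(\varepsilon\Gamma)^{2/3}.$$
Lemmas 6 and 7 complete the proof. ∎

**Remark 3.** By Remark 2, under Assumptions 1–4 analog sensors can improve on binary sensors by at most a factor $C(1+\log\log n)^{2/3}$. Where the two bounds match, the gain is at most a constant.

**Remark 4.** The algorithm needs a common clock and an offline design for the given network. It uses brief pulses that may leave $[-W,W]$, which the model permits and the cost counts. The constants are large and have not been optimized. Some restriction on $\varepsilon$ is needed, because for a fast leader the delay of one step per hop dominates the error.

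**Remark 5.** Lemmas 1 and 4 are closely related to the equivalence between percolation and cutset counting proved by Easo, Severo and Tassion [11]. That isoperimetric inequalities force percolation is also known; see Hartarsky, Severo and Teixeira [12] and the references there. Here the stronger conclusion of Lemma 7 is needed to build a controller. Mistake bounds on graphs were linked to routing in [13]. The proof of Lemma 5 uses distance layers in the spirit of [14], and a sum over scales in the spirit of [15].

## V. Examples

The examples are analytical, and Assumptions 1–4 hold throughout. Suppose that $q$ disjoint edge sets, each of size at most $b$, separate one follower from the leader. Then $(1-\exp(-\rho b))^q\ge3/4$, so
$$\rho\ge(\log q)/b.\tag{3}$$

### A. Networks that contain a relay chain

Suppose the network contains a chain of at least $\log n$ followers of degree two. Applying (3) to the middle of the chain with $b=2$ gives $\rho\ge c\log\log n$. Hence $J(\varepsilon)$ is of order $(\varepsilon\rho)^{2/3}$, whatever the rest of the network looks like.

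### B. Rectangular formations

Let the followers form a grid with $m$ rows and $\ell\ge m$ columns, and let one corner observe the leader. The edge-isoperimetric inequality for grids gives $\Phi(s)\ge c\min\{\sqrt s,m\}$, so $\Psi\le C(1+(\log\ell)/m)$. The $\ell-1$ cuts between columns give the matching bound in (3). Therefore $J(\varepsilon)$ is of order
$$\varepsilon^{2/3}\Big(1+\frac{\log\ell}{m}\Big)^{2/3}.$$
Thus a width of order $\log\ell$ is necessary and sufficient for every agent to track, up to a constant, as well as a single direct observer.

### C. Networks of dimension greater than one

If $\Phi(s)\ge as^\gamma$ for fixed $a,\gamma>0$, then $\Psi$ is bounded. So $J(\varepsilon)$ is of order $\varepsilon^{2/3}$, with constants that also depend on $a,\gamma$ but not on $n$. This covers expanders and square or cubic grids. For comparison, in the different noise model of [5], the variance under linear local feedback grows with the size of a two-dimensional lattice.

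## VI. Conclusions

For a slow leader and a bounded-degree network with two-way follower links, the optimal error under binary-valued communication lies between $c(\varepsilon\rho)^{2/3}$ and $C(\varepsilon(\rho+\log\log n))^{2/3}$. Robustness to random link failures therefore governs tracking accuracy, although no link fails in the model. Two questions remain open: whether the term $\log\log n$ can always be removed, and what replaces $\rho$ when follower links are one-way.

## Appendix A. Proof of Lemma 1

Let $\lambda$ be the largest ratio $M/b$ over complete query trees of depth $M\ge1$, where $b$ is the largest cut size at a leaf. A single query shows that $\lambda\ge1/\Delta$. For a nonempty family $\mathcal C$ of labelings, let $\dim\mathcal C$ be the largest depth of a complete query tree with leaves in $\mathcal C$.

Fix a follower $v$ and an integer $b\ge1$. Every inclusion-minimal edge set separating $v$ from the leader equals $\partial\chi$ for exactly one labeling, and $\chi(v)=1$. Let $\mathcal C$ be a nonempty family of such labelings with $|\partial\chi|=b$, all of whose cuts contain an edge set $A$. We claim that
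$$|\mathcal C|\le3^{\dim\mathcal C+b-|A|},$$
and we use induction on the exponent.

If $A$ separates $v$ from the leader, minimality gives $|\mathcal C|=1$. This includes the case of exponent zero. Otherwise, take a path from the leader to $v$ that avoids $A$.

Every vertex $u$ has a value $g(u)$ such that $\{\chi\in\mathcal C:\chi(u)\ne g(u)\}$ is empty or has smaller dimension than $\mathcal C$. If not, querying $u$ first would give a deeper tree. We may take $g(n+1)=0$ and $g(v)=1$, so the path has an edge $uu'$ with $g(u)\ne g(u')$. Each $\chi\in\mathcal C$ then satisfies $\chi(u)\ne g(u)$, or $\chi(u')\ne g(u')$, or $uu'\in\partial\chi$. Each of these three subfamilies is empty or has a smaller exponent, using $A\cup\{uu'\}$ for the third. This proves the claim.

Since $\dim\mathcal C\le\lambda b$, there are at most $3^{(1+\lambda)b}$ minimal separating sets of size $b$. For $t=\log15+\lambda\log3$, the probability that $v$ is disconnected is therefore at most $\sum_{b\ge1}5^{-b}=1/4$. Hence $\rho\le t\le4\Delta\lambda$. ∎

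## Appendix B. Proof of Lemma 2

Run two copies of the system, copy $a$ with reference $r^a$. They share the seed and all bits before $k_0$, and have independent noises from then on. Let $\mathbb P$ be the law of the seed and all bits up to the end of the window. Write $(i,a)$ for agent $i$ in copy $a$, and $x_i^a$ for its state. Put $Z_i=Z_i^0+Z_i^1$ and $Z_{n+1}=0$.

Let $Y_i^a$ be the indicator that the mean of $x_i^a(k_0+t)$ over $T\le t<2T$ exceeds $\delta/2$. The inequalities of Jensen and Markov give
$$\mathbb P(Y_i^a\ne a)\le4Z_i^a/(T\delta^2).\tag{4}$$
For a labeling $\chi$, put $Y^\chi=(Y_i^{\chi(i)})_{i\le n}$. Let $\mu$ be the law of $(Y_i^0)_{i\le n}$.

*The cost of splicing.* Define $\mathbb P_\chi$ by rewiring the doubled system during the window. For every link $j\to i$ with $\chi(j)\ne\chi(i)$, agent $(i,\chi(i))$ observes $(j,\chi(j))$ instead of $(j,\chi(i))$. Under $\mathbb P_\chi$, the agents $(i,\chi(i))$ form a closed copy of the original system with reference $r^0$. So $Y^\chi$ has law $\mu$ under $\mathbb P_\chi$, for every $\chi$.

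Under both laws the states are the same functions of the past record, and the new bits are conditionally independent. By data processing, a rewired bit has conditional relative entropy at most that of the two Gaussians, namely $(x_j^0(k)-x_j^1(k))^2/(2\sigma^2)$. Also
$$(x_j^0-x_j^1)^2\le3\big[(x_j^0-r^0)^2+(x_j^1-r^1)^2+\delta^2\big].$$
The chain rule and data processing now give
$$D\big(\mathrm{Law}_{\mathbb P}(Y^\chi)\,\|\,\mu\big)\le D(\mathbb P\|\mathbb P_\chi)\le\frac3{2\sigma^2}\sum_{j\to i,\ \chi(j)\ne\chi(i)}(Z_j+3T\delta^2).\tag{5}$$

Descend the query tree by fair coins $\omega=(\omega_1,\dots,\omega_M)$, independent of the system. Let $v_t$ be the queried followers and $\chi$ the labeling reached. The sum in (5) has at most $2b$ terms. Let $\alpha''_j$ be the expected number of these links that leave follower $j$, divided by $2b$. Mutual information is at most the average relative entropy to any fixed law. Hence (5) and the hypothesis $T\delta^2\le\sigma^2M/(36b)$ give
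$$I(\omega;Y^\chi)\le\frac M{12T\delta^2}\sum_j\alpha''_jZ_j+\frac M4 .\tag{6}$$

*The information revealed.* The follower $v_t$ is determined by $\omega_1,\dots,\omega_{t-1}$, and $\chi(v_t)=\omega_t$. By (4), the $v_t$-th entry of $Y^\chi$ differs from $\omega_t$ with probability $p_t\le2\,\mathbb EZ_{v_t}/(T\delta^2)$.

The binary entropy of $p$ is at most $2p+\log(1+\exp(-2))\le2p+\log2-1/2$. Let $\alpha'_i$ be the expected fraction of queries made at $i$. The chain rule and Fano's inequality give
$$I(\omega;Y^\chi)\ge\sum_{t=1}^M\Big(\frac12-2p_t\Big)\ge\frac M2-\frac{4M}{T\delta^2}\sum_i\alpha'_iZ_i .\tag{7}$$
Comparing (6) and (7) proves the lemma with $\alpha=(4\alpha'+\alpha'')/5$. ∎

## Appendix C. Proof of Lemma 3

A frame carries at most $4L^2$ symbols, so all of them arrive before it ends.

*Estimation.* Put $\theta_m=|Q_m-r(mT)/\eta|$. The reference moves by at most $\eta/4$ per frame, so always $\theta_m\le\theta_{m-1}+5/4$.

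Suppose $\theta_{m-1}\ge2$. If $|\eta Q_{m-1}|>W$, the step is toward the reference. Otherwise the mean of $\bar{\mathcal S}_m$ lies on the correct side of the decision level, at distance at least $f_B\eta$. By Hoeffding's inequality the step is then wrong with probability at most $\exp(-2Tf_B^2\eta^2)\le\exp(-4)$. A correct step gives $\theta_m\le\theta_{m-1}-3/4$. In all cases,
$$\mathbb E\exp(\theta_m)\le0.6\,\mathbb E\exp(\theta_{m-1})+\exp(13/4).$$
Since $\theta_0\le W/\eta$, we get $\mathbb E\theta_m^2\le C$ for $m\ge2W/\eta$.

*Transmission.* A symbol sent by $j$ over a tree edge $e$ can be misread only if the noise has magnitude at least $A_j-B$. This has probability at most $2\exp(-w_e-5)$. By admissibility, such an event occurs somewhere on the path to a given follower with probability at most $2\exp(-5)<1/64$. These events are independent for different symbols.

A majority of $2\nu+1$ copies is therefore wrong with probability at most $2^{2\nu+1}64^{-\nu-1}\le16^{-\nu}$. Hence
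$$\|\hat D_m-D_m\|_{L^2}\le2^{\nu+1}\,4^{-\nu}\sqrt{\nu+2}.$$
The recursion for $\hat Q_m$ uses each value of $\nu$ at most once, so $\|\hat Q_m-Q_m\|_{L^2}\le C$.

*Total error.* Apart from pulses, the mean-square error in frame $m+2$ is at most $C\eta^2$ when $m\ge2W/\eta$. In the earlier frames it is at most $4W^2$. These form a fraction at most $(2W/\eta+3)/T^2\le C/T$ of the epoch.

A pulse of follower $i$ contributes at most $(A_i+W)^2\le C(1+w_i)$. The average number of its pulses per frame is at most $\sum_{\nu\ge0}2^{-\nu-1}(\nu+2)(2\nu+1)$, which is finite. Adding the three contributions proves the lemma. ∎

## Appendix D. Proof of Lemma 4

Delete edges independently with probability $\exp(-\rho)$. Give the leader's component the label $0$, and give the other components independent fair labels. Answering the queries with these labels leads to exactly one leaf.

Fix a leaf of depth $M$ with labeling $\chi$, and put $b=|\partial\chi|$. The leaf is reached if the following three events occur.

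1. All edges of $\partial\chi$ are deleted. This has probability $\exp(-\rho b)$.
2. Each follower queried on the way is joined, by surviving edges outside $\partial\chi$, to the leader or to an endpoint of $\partial\chi$. This is independent of event 1, and it holds if all $M$ followers are connected to the leader. Increasing events are positively correlated (Harris's inequality [16]), so its probability is at least $(3/4)^M$.
3. The at most $2b$ components that contain an endpoint of $\partial\chi$ receive their $\chi$-labels. Given events 1 and 2, $\chi$ is constant on components, so this has probability at least $4^{-b}$.

The sum over leaves of $(3/4)^M(\exp(-\rho)/4)^{b}$ is therefore at most $1$. Fair coins reach a leaf with probability $2^{-M}$, so
$$\mathbb E\big[(3/2)^M(\exp(-\rho)/4)^{|\partial\chi|}\big]\le1 .$$
Jensen's inequality gives $\log(3/2)\,\mathbb EM\le(\rho+\log4)\,\mathbb E|\partial\chi|$. The lemma follows because $\rho\ge1$. ∎

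## Appendix E. Proof of Lemma 5

Distances refer to $\pi$, and $\varphi(v)$ is the distance from $v$ to the leader. For $h\in\mathbb H$, a *slab* of height $h$ is an interval $[jh,(j+1)h)$ with $j$ an integer. A *cell* of height $h$ is a connected component of the subgraph induced by the vertices whose $\varphi$-values lie in one such slab. A cell is *marked* if it has a vertex in the middle third of its slab. Let $N(h)$ be the number of marked cells of height $h$.

**Step 1: marked cells are few.** We show that
$$\sum_{h\in\mathbb H}hN(h)\le9\rho\,\pi(\mathcal E).\tag{8}$$

Fix $h_0<H$ in $\mathbb H$ with $H>\max\varphi$, and construct a random labeling. At first the whole graph, which is the only cell of height $H$, is *active*. Each active cell of height $h>h_0$ independently picks a uniformly random third of its slab. Its vertices below that third get label $0$, and those above get label $1$. Its subcells of height $h/3$ in that third become active. An active cell of height $h_0$ picks a uniform threshold in its slab and gives label $1$ exactly to its vertices above the threshold. The leader always gets label $0$.

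The endpoints of an edge $uv$ lie in the same active cell as long as both are unlabeled. The choices that affect them are thus the successive ternary digits of a single uniform threshold in $[0,H)$. The edge is cut with probability $|\varphi(u)-\varphi(v)|/H\le\pi_{uv}/H$. Hence $\mathbb E|\partial\chi|\le\pi(\mathcal E)/H$.

Now draw all choices in advance. Condition on the final thresholds, on the choices of the unmarked cells, and on which marked cells choose the middle third. Each remaining choice is a fair coin. If its cell is active, this coin is the label of a fixed vertex in the middle third of the cell. Processing the active cells by decreasing height therefore gives a query tree.

A cell of height $h$ is active with probability $h/H$. Applying Lemma 4 and averaging over the conditioning gives
$$\frac23\sum_{h_0<h\le H}\frac hH\,N(h)\le\frac{6\rho\,\pi(\mathcal E)}H .$$
Letting $h_0\to0$ and $H\to\infty$ proves (8).

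**Step 2: a recursion for the packing numbers.** Fix a power $\kappa$ of $3$ with $\log(\kappa/9)\ge108$. Let $X$ attain $P(9\kappa h)$, and let $U_x$ be the set of vertices within distance $4\kappa h$ of $x\in X$. These balls are more than $h$ apart from one another and from the leader.

Let $m(h)$ be the number of edges longer than $h/3$. At most $2m(h)$ balls contain an endpoint of such an edge. Consider any other ball $U_x$. Along a shortest path from $x$ to the leader, $\varphi$ decreases in steps of at most $h/3$ inside $U_x$. So within distance $h$ of $x$ there is a vertex $x'$ in the middle third of its slab of height $h$.

The cell of $x'$ is marked. As the balls are disjoint, this cell is contained in $U_x$ for at most $N(h)$ points $x$.

For each remaining $x$, the cell contains a path from $x'$ that leaves $U_x$. For every integer $2\le a\le3\kappa$, this path has a vertex $y_a$ whose distance from $x$ lies in $[ah,ah+h/3]$. For each integer $1\le s\le\kappa/9$ and each positive multiple $a\le3\kappa$ of $9s$, follow a shortest path from $y_a$ toward the leader. Stop at a vertex $z_{a,s}$ whose distance from $y_a$ lies in $[3sh,3sh+h/3]$. These paths stay inside $U_x$.

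The vertices $z_{a,s}$ are more than $h$ apart:

- For equal $s$ and different $a$, their distance is at least $9sh-h/3-2(3sh+h/3)\ge2h$.
- For different $s$, their $\varphi$-values differ by at least $3h-h/3-h$, because all $y_a$ lie in one slab.

Their number is $\sum_{s\le\kappa/9}\lfloor\kappa/(3s)\rfloor\ge(\kappa/6)\log(\kappa/9)$. Taken over all remaining $x$, they number at most $P(h)$. Consequently
$$P(9\kappa h)\le2m(h)+N(h)+\frac{6P(h)}{\kappa\log(\kappa/9)} .\tag{9}$$

**Step 3: summation.** The sum $\Sigma=\sum_{h\in\mathbb H}hP(h)$ is finite, since $P(h)\le n$ and $P(h)=0$ for large $h$. Also $\sum_hh\,m(h)\le\frac92\pi(\mathcal E)$. Multiply (9) by $9\kappa h$, sum over $\mathbb H$ and use (8):
$$\Sigma\le81\kappa\,\pi(\mathcal E)+81\kappa\rho\,\pi(\mathcal E)+\Sigma/2 .$$
Thus $\Sigma\le324\kappa\rho\,\pi(\mathcal E)$. ∎

## Appendix F. Proof of Lemma 6

Take any $\pi$ of total mass one and add $1/|\mathcal E|$ to every entry. It suffices to find a cheap admissible $w$ for the new vector, which has $\pi(\mathcal E)=2$ and $\pi_e\ge n^{-2}$. Fix a shortest-path tree for $\pi$ rooted at the leader.

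Let $R$ run through the levels $n^2,n^2/3,\dots$, ending with the first value below $n^{-2}$. Put $\Lambda=10\log n$ and
$$\ell_R(e)=\pi_e\log(3+R/\pi_e).$$
There are at most $\Lambda$ levels, and $\pi_e\le\ell_R(e)\le\Lambda\pi_e$.

**Construction.** Start with $w=0$ and $U=\{n+1\}$. At the beginning of level $R$, every vertex will be within $\ell_R$-distance $3R$ of $U$. This holds initially because $2\Lambda\le3n^2$.

At level $R$, choose a maximal set of *centers* at $\ell_R$-distance greater than $R$ from $U$ and from one another. For each center $x$, put $R_x=R$ and take two paths:

- a path $\beta_x$ from $x$ to $U$ of $\ell_R$-length at most $3R$;
- the shortest initial segment $\gamma_x$ of the tree path from $x$ to the leader that has $\ell_R(\gamma_x)>R/3$.

Let $V_x$ be the set of vertices of $\gamma_x$ other than the last. Add $\log(3+R/\pi_e)$ to $w_e$ on $\beta_x$ and on all edges of $\gamma_x$ except the last. This increases $\sum_e\pi_ew_e$ by at most $4R$.

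Finish the level by adding all the sets $V_x$ to $U$. By maximality, every vertex is now within $\ell_R$-distance $R$ of $U$. Since $\ell_{R/3}\le\ell_R$, the invariant holds at the next level. After the last level $U=\mathcal N$, because every edge is then longer than $R$.

A vertex added at level $R$ has a walk to the previous set $U$ on which $\sum_e\exp(-w_e)\le\sum_e\pi_e/R\le4$. Adding $\log(4\Lambda)$ to every weight therefore makes $w$ admissible. Its cost satisfies
$$\sum_e\pi_ew_e\le2\log(4\Lambda)+12\sum_x\ell_{R_x}(\gamma_x),\tag{10}$$
where $x$ ranges over the centers of all levels.

**Cost.** Let $x\ne x'$ be centers with $R_x\le R_{x'}$. By construction, $V_x$ is at $\ell_{R_x}$-distance greater than $R_x/3$ from $V_{x'}$ and from the leader. The corresponding $\pi$-distances exceed $R_x/(3\Lambda)$. In particular the sets $V_x$ are disjoint. The paths $\gamma_x$ consist of their parent edges, so they are edge-disjoint.

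For every edge and level,
$$\log(3+R/\pi_e)\le\log(12\Lambda)+\log3\cdot\#\{h\in\mathbb H:\pi_e\le h\le R/(3\Lambda)\}.\tag{11}$$

Fix $h\in\mathbb H$, and call an edge *short* if $\pi_e\le h$. Walk along each $\gamma_x$ with $R_x\ge3\Lambda h$. Select the initial vertex of a short edge unless it is within distance $h$ of a vertex already selected on that path. Each selected vertex accounts for short edges of total length at most $2h$.

Each $\gamma_x$ is a $\pi$-geodesic, and the sets $V_x$ involved are more than $h$ from one another and from the leader. So at most $P(h)$ vertices are selected in all. The short edges on these paths thus have total length at most $2hP(h)$. By (11) and Lemma 5,
$$\sum_x\ell_{R_x}(\gamma_x)\le2\log(12\Lambda)+2\log3\sum_{h\in\mathbb H}hP(h)\le C(\rho+\log\log n).$$
Substituting into (10) proves the lemma. ∎

## Appendix G. Proof of Lemma 7

Two standard facts are used.

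(a) A tree with at least $s$ edges splits into edge-disjoint subtrees with between $s$ and $3s$ edges each. Indeed, while more than $3s$ edges remain, take a lowest vertex with at least $s$ edges below it, and detach some of its branches with between $s$ and $2s$ edges in total.

(b) (Goemans and Bertsimas [17].) Let a multigraph have costs $\pi_e\ge0$ and a set of terminals. If $z\ge0$ has total at least $1$ on every cut separating two terminals, then some tree containing all terminals has cost at most $2\sum_e\pi_ez_e$.

Let $\pi(\mathcal E)=1$ and $s_t=2^{2^t}$. We build trees $F_0,F_1,\dots$, starting from any spanning tree $F_0$ and stopping when $F_t$ has fewer than $s_t^2$ edges.

If the process has not stopped, use (a) to split $F_t$ into *pieces* with between $s_t^2$ and $3s_t^2$ edges. Split each piece again into subtrees with between $s_t$ and $3s_t$ edges, and call the cheapest one its *anchor*. The anchors have total cost at most $3/s_t$.

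Contract each component of the union of the anchors to a terminal. A cut separating two terminals has at least $s_t$ original vertices on each side, so it has at least $\Phi(s_t)$ edges. By (b), the terminals can be connected at cost at most $2/\Phi(s_t)$. Let $F_{t+1}$ be a spanning tree of the union of the anchors and the connecting edges. Then
$$\pi(F_{t+1})\le3/s_t+2/\Phi(s_t).$$

Starting from $w=0$, add $\log(3s_t^2\,2^{t+2})\le C2^t$ to the weight of every edge of $F_t$, for each $t$. Any path inside a piece of $F_t$, or inside $F_t$ if it is the last tree, then has $\sum_e\exp(-w_e)\le2^{-t-2}$. Every vertex reaches the last tree by moving to an anchor at each stage. Any two vertices are thus joined by a walk with sum at most $2\sum_{t\ge0}2^{-t-2}=1$, so $w$ is admissible.

Since $\Phi$ is nondecreasing, $2^t/\Phi(s_t)\le2\sum_{2^{t-1}<j\le2^t}1/\Phi(2^j)$. Hence
$$\sum_e\pi_ew_e\le C\sum_t2^t\pi(F_t)\le C\Psi .\qquad∎$$
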